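# Convex Loss Functions for Pricing with Misspecified or Unknown Propensities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biggs (2022) showed that minimizing a convex loss on posted-price data secures about 77% of the optimal revenue when valuations are log-concave. That loss divides by the propensities of the historical pricing policy, which are assumed known. We determine how far this assumption can be weakened. When the propensities are distorted by a factor of up to Λ, the best guarantee of any convex loss is $(1+o(1))\ln\ln\Lambda/\ln\Lambda$. A new hinge loss with a margin attains it, while the existing hinge and quantile losses guarantee only $O(\ln^2\Lambda/\Lambda)$. When only sales are recorded, the best guarantee of any deterministic method is asymptotically half as large, and a convex loss attains it. Finally, we let the loss have several outputs and give it no propensity information. If historical prices lie on a finite ladder and the optimal price lies in $[1,H]$, then $k$ outputs guarantee at most $H^{-1/2^k}$. A convex loss whose minimizer performs a binary search matches this up to a factor of two in $k$. A constant guarantee therefore takes $\Theta(\log\log H)$ outputs.

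## 1. Introduction

Many firms hold records of the prices they posted and of whether each customer bought. These records reflect the firm's past decisions as well as demand, because a price that was rarely offered generates few sales however attractive it is. The usual correction weights each record by the inverse of its propensity, the probability with which its price was offered.

Biggs (2022) combined this correction with convex surrogate losses. The resulting hinge and quantile losses need no demand model, and they guarantee 0.772 and 0.749 of the optimal revenue. Both results require exact propensities. In practice these are often estimated, as in that paper's grocery case study, which fits a log-normal density. The relative error of such a fit can be large: two distinct log-normal densities differ by an unbounded factor.

Propensities are not needed to identify demand, and a simple non-convex loss earns a constant fraction of the optimal revenue without them. One might therefore expect a better convex loss to do the same. We prove that none does, and we find the exact rate at which the guarantee deteriorates. We then show how many outputs a convex loss needs to make up for the missing information.

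## 2. Contributions

We pair three impossibility results with loss functions that match them.

- **A sharp bound under propensity error:** The best guarantee of a convex loss is $(1+o(1))\ln\ln\Lambda/\ln\Lambda$, including the leading constant (Theorems 1 and 4). The impossibility result assumes no smoothness, scale invariance or parametric form.

- **An exponentially more robust loss:** The *margin hinge loss* guarantees $1/K$ whenever $K\ge7$ and $\Lambda\le K^K/8$. At $\Lambda=10^5$ it secures more than 14% of the optimal revenue. The original hinge and quantile losses guarantee less than 1% there, however they are tuned (Proposition 1).

- **The value of no-purchase records:** With sales records alone, the optimal deterministic guarantee is $(\tfrac12+o(1))\ln\ln\Lambda/\ln\Lambda$ (Theorems 2 and 5). No-purchase records thus restore a constant guarantee for unrestricted methods, but are worth only a factor of two to convex losses.

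- **Outputs as a substitute for propensities:** On the ladder $1,2,4,\dots,H$ with $H=2^{2^D}$ and unknown propensities, guaranteeing $1/4$ takes between $D-1$ and $2(D-1)$ outputs (Corollary 2). With known propensities, one output gives a constant guarantee.

## 3. Other related literature

Mohri and Muñoz Medina (2014) showed that no nontrivial convex loss recovers the optimal price for every valuation distribution. Biggs (2022) extended this to posted-price data, and the 2026 journal version adds a computational upper bound on the ratio attainable in that model. Tang et al. (2026) prove a ceiling of 0.801 for a different class, the pricing rules that are concave in the valuation distribution. Ye et al. (2018) use a convex loss without propensity weights. Chen et al. (2021) obtain a ratio of 1/2 from sales records under a uniform historical policy. Other work on offline pricing treats price ladders (Biggs et al. 2021), missing overlap (Bian et al. 2024) and distribution shift under a known historical policy (Xu et al. 2026). We know of no earlier tight revenue ratio under propensity error.

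Our error model is a bounded-ratio model of the kind used in sensitivity analysis (Tan 2006, Kallus and Zhou 2021). Allouah et al. (2023) showed that one price with a known small conversion rate $q$ supports a guarantee of order $1/\log(1/q)$ under log-concavity. Section 6 exploits the same property of log-concave tails, in a setting where the conversion rate is unknown.

In classification, convex margin losses are known to fail under label noise when the covariate distribution is adversarial (Long and Servedio 2010, Diakonikolas et al. 2019). Theorem 4 is a sharp quantitative counterpart for pricing that covers all convex losses. Bounding the number of outputs through the rank of subgradients is an idea of Ramaswamy and Agarwal (2016). They use it at a single distribution, whereas we raise the rank adaptively. Storing a binary code in the signs of the outputs appears in Ramaswamy et al. (2018). Our construction must also silence the prices off the search path, whatever their weights.

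## 4. Model

We use the model of Biggs (2022), condition on the features $X$, and omit them from the notation. A customer has valuation $V>0$ and is offered a price $P$, independent of $V$, with density $\phi$. The seller observes $P$ and $Y=\mathbb 1\{P\le V\}$.

Write $\bar F(p)=\mathbb P(V\ge p)$ and $F=1-\bar F$. The revenue $\mathcal R(p)=p\bar F(p)$ has maximizer $p^*$, and the *ratio* of a price $p$ is $\mathcal R(p)/\mathcal R(p^*)$.

**Assumption 1 (Log-concavity).** $\bar F$ is log-concave.

**Assumption 2 (Propensity error).** The seller has a nominal density $\hat\phi>0$ on $(0,\infty)$. The true density is proportional to $w\hat\phi$ for an unknown measurable function $w$ with values in $[1,\Lambda]$.

Known propensities correspond to $\Lambda=1$. Propensities that are correct within a factor $\Gamma$ in each direction satisfy the assumption with $\Lambda=\Gamma^2$. Throughout, $\ell=\ln\Lambda$.

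We use three standard facts:

$$\bar F(p)\ge \bar F(q)^{p/q}\quad\text{for }0<p\le q, \tag{1}$$

$$\bar F(p^*)\ge 1/e, \tag{2}$$

$$\frac{\mathcal R(p)}{\mathcal R(p^*)}\ge\begin{cases}p/p^* & \text{if } p\le p^*,\\ \bar F(p)&\text{if } p\ge p^*.\end{cases} \tag{3}$$

Fact (1) is log-concavity together with $\bar F(0)=1$. If $\bar F(p^*)=e^{-x}$ with $x>1$, then (1) gives $\mathcal R(p^*/x)\ge p^*/(ex)>\mathcal R(p^*)$, which proves (2). Fact (3) holds because $\bar F$ is nonincreasing and at most 1. Combining (1) and (2),

$$\bar F(q)\le 1/2\quad\Longrightarrow\quad p^*\le q/\ln 2. \tag{4}$$

### 4.1. Convex losses and their guarantees

A *convex loss* is a measurable function $L(\pi,Y,P)$ that is convex in the price $\pi\ge0$. It may depend on $\hat\phi$ and $\Lambda$. For every admissible pair $(\bar F,w)$, we require that it be integrable at each $\pi$ and that its expectation have a minimizer.

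The *guarantee* of $L$ is the infimum of the ratio over all admissible pairs and all minimizers. Let $\rho^*(\Lambda)$ be the supremum of the guarantees of convex losses.

As in the revenue bounds of Biggs (2022), our positive results concern the minimizer of the conditional expected loss. Our impossibility results hold with no features and unlimited data.

Without convexity, propensity error does not prevent a constant guarantee. The maximum score loss $(1-2Y)\mathbb 1\{P\le\pi\}$ of Manski (1975) has expectation $\int_0^\pi\phi\,(1-2\bar F)$. For every positive $\phi$ this is minimized at a median of $V$, whose ratio is at least $1/2$ by (3) and (4).

## 5. Margin hinge pricing loss function

**Definition 1.** For $K\ge7$, the margin hinge loss is

$$L^m_K(\pi,Y,P)=\frac{P^{K-1}}{\hat\phi(P)}\Big[3Y(P-\pi)^+ + (1-Y)\big(\pi-P/K\big)^+\Big].$$

A sale at $P$ pushes the price up to $P$, and a refusal pushes it down to $P/K$. The gap between the two plays the role of the margin in a support vector machine. The factor $P^{K-1}$ lets the records in $[\pi,K\pi]$ outweigh those below $\pi$, even after distortion. For linear policies, empirical minimization is a linear program.

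### 5.1. Comparison with Biggs (2022)

With nominal propensities, the hinge and quantile losses are

$$L^h_c=\frac{cY(P-\pi)^++(1-cY)(\pi-P)^+}{\hat\phi(P)},\qquad L^q_\tau=\frac{Y\,[(1-\tau)(P-\pi)^++\tau(\pi-P)^+]}{\hat\phi(P)}.$$

Their parameters can offset an error in one direction, but not in both.

**Proposition 1.** *For $\Lambda\ge20$, $c>0$ and $0<\tau<1$, the guarantees of $L^h_c$ and $L^q_\tau$ are at most $2e\ell^2/\Lambda$.*

The proof is in Appendix A and uses only exponential valuations.

### 5.2. Characterization of the pricing policy

**Lemma 1.** *If $K\ge7$ and $K^K\ge8\Lambda$, every minimizer $p_m$ of the expected margin hinge loss satisfies $p_m>p^*/K$ and $\bar F(p_m)>1/K$.*

*Proof.* The expectation is finite because $\bar F$ has an exponential tail. Up to a positive constant, its derivative is

$$G(\pi)=\int_0^\pi wp^{K-1}F\,dp+\int_\pi^{K\pi}wp^{K-1}(1-4\bar F)\,dp-3\int_{K\pi}^\infty wp^{K-1}\bar F\,dp .$$

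This function is continuous, and $G(0)<0$. The hypotheses give $K^K-1>7\Lambda$.

Suppose $0<\pi\le p^*/K$. By (2), $1-4\bar F\le1-4/e<-3/7$ on $[\pi,K\pi]$. Hence

$$K\pi^{-K}G(\pi)\le\Lambda-\tfrac37(K^K-1)<0.$$

Suppose instead that $\bar F(\pi)\le1/K$. Then $1-4\bar F\ge3/7$ on $[\pi,K\pi]$, and (1) gives $\bar F(z\pi)\le K^{-z}$ for $z\ge1$. Since $z^{K-1}\le K^{K-1}e^{(z-K)(1-1/K)}$ and $K\ge 7$,

$$\int_K^\infty z^{K-1}K^{-z}\,dz\le\frac{1}{K(\ln K-1+1/K)}\le\frac1K .$$

Hence $K\pi^{-K}G(\pi)\ge\frac37(K^K-1)-3\Lambda>0$. So minimizers exist, they are the zeros of $G$, and they fall in neither case. ∎

### 5.3. Expected revenue bounds

Lemma 1 and (3) give the guarantee directly.

**Theorem 1.** *If $K\ge7$ and $K^K\ge8\Lambda$, the margin hinge loss guarantees $1/K$. Taking $K^K=8\Lambda$ gives $\rho^*(\Lambda)\ge(1-o(1))\ln\ln\Lambda/\ln\Lambda$.*

Since $7^7>8\cdot10^5$, the choice $K=7$ covers every $\Lambda\le10^5$. The loss is designed for large errors and does not improve on 0.772 when propensities are exact.

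## 6. Marked-down quantile pricing loss function

When refusals are not recorded, the seller can estimate a very high quantile of the sale prices and then apply a deep discount.

**Definition 2.** For $\ell>e$, let $\tau=1/(\Lambda\ell)$, and let $\gamma\in(0,1)$ solve $\gamma=(\Lambda^2\ell)^{-\gamma}$. The marked-down quantile loss is $L^q_\tau(\pi/\gamma,Y,P)$.

**Theorem 2.** *The marked-down quantile loss guarantees $(1-e/\ell)\gamma=(\tfrac12-o(1))\ln\ln\Lambda/\ln\Lambda$.*

*Proof.* By the first-order condition, a minimizer equals $\gamma q$, where $\int_q^\infty w\bar F=\tau\int_0^\infty w\bar F$. The undistorted share $\tau'=\int_q^\infty\bar F/\int_0^\infty\bar F$ therefore lies in $[1/(\Lambda^2\ell),\,1/\ell]$.

By (1), $\bar F(q+p)\le\bar F(q)\bar F(p)$. Integrating over $p$ gives $\bar F(q)\ge\tau'$, an inequality also used by Biggs (2022). Applying (1) again,

$$\bar F(\gamma q)\ge(\Lambda^2\ell)^{-\gamma}=\gamma.$$

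If $q<p^*$, then (2) gives

$$\frac1\ell\ge\tau'\ge\frac{\int_q^{p^*}\bar F}{\int_0^{p^*}\bar F}\ge\frac{p^*-q}{ep^*}.$$

So $q\ge(1-e/\ell)p^*$ in all cases, and (3) gives the guarantee. Finally, $\gamma^{-1}\ln(1/\gamma)=2\ell+\ln\ell$, so $\gamma\sim(\ln\ell)/(2\ell)$. ∎

## 7. Search loss function

We now remove all propensity information and allow more outputs. In this section and in Section 8.2, Assumption 2 is replaced by the following.

**Assumption 3 (Unknown policy on a ladder).** Historical prices lie in a known finite set $\mathcal P\subset[1,H]$, where $H>1$, and have unknown positive probabilities. The optimal price lies in $[1,H]$.

A *convex loss with $k$ outputs* consists of a function $L(u,Y,P)$ that is finite and convex in $u\in\mathbb R^k$, a nonempty compact convex set $U\subset\mathbb R^k$, and an arbitrary link $\psi:U\to\mathbb R_+$. The seller minimizes the expected loss over $U$ and charges $\psi(u)$. Guarantees are defined as before.

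Consider $D$ steps of binary search for the median valuation, on a logarithmic scale. A node at level $j\le D$ is a string $s\in\{\pm1\}^{j-1}$. It tests the price

$$q_s=H^{1/2+\sum_{i<j}s_i2^{-i-1}},$$

and the search moves up if $\bar F(q_s)>1/2$ and down if $\bar F(q_s)<1/2$. All nodes of a level will share one output. The difficulty is that nodes off the search path may carry almost all of the data.

**Definition 3.** Suppose $\mathcal P$ contains every $q_s$. The outputs are $u=(x_1,\dots,x_D,z_2,\dots,z_{D-1})$, and we set $z_1=1$. A node $s$ at level $j$ has the affine *gate*

$$\gamma_s(u)=1+\sum_{i<j}(s_ix_i-z_i).$$

The search loss is

$$L(u,Y,q_s)=\|u\|^2+\Big(\big(\gamma_s(u)-(2Y-1)x_j\big)^+\Big)^2,$$

and it equals $\|u\|^2$ at all other ladder prices. The set $U$ consists of the points with $\|u\|_\infty\le2$ that satisfy $z_j\ge\gamma_s(u)$ for every $1<j<D$ and every node $s$ at level $j$.

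### 7.1. Characterization of the pricing policy

**Lemma 2.** *For every historical policy, the expected search loss has a unique minimizer. If $s$ is the level-$j$ node of the binary search, then $x_j$ has the sign of $\bar F(q_s)-1/2$. This holds up to and including the first level at which that difference is zero.*

The proof, in Appendix A, shows that the minimizer keeps the gates on the search path open and closes all the others.

### 7.2. Expected revenue bounds

The link follows the signs of $x_1,x_2,\dots$. If it meets a zero, it charges the current test price. Otherwise it charges the lower end of the final search interval.

**Theorem 3.** *The search loss has $\max\{1,2D-2\}$ outputs and guarantees $\frac12H^{-1/2^D}$.*

*Proof.* A test price with $\bar F=1/2$ has ratio at least $1/2$ by (3) and (4). Otherwise the search ends with an interval $[a,b]$, where $b/a=H^{1/2^D}$. Either $\bar F(b)<1/2$ or $b=H$, so $p^*\le b/\ln2$. Either $\bar F(a)>1/2$ or $a=1\le p^*$. Now apply (3). ∎

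## 8. Tightness of bounds

### 8.1. Misspecified propensities

**Theorem 4.** *For every nominal density, as $\Lambda\to\infty$,*

$$\rho^*(\Lambda)=(1+o(1))\frac{\ln\ln\Lambda}{\ln\Lambda}.$$

The proof in Appendix A tracks the total upward push that sales exert on a candidate price $\pi$. Robustness forces this push to grow rapidly with $\pi$, because it must keep dominating the records at lower prices. Convexity prevents the push of any single record from growing. New push can therefore come only from records at higher prices, and exponential tails limit how strong those can be.

The argument uses convexity only through the monotonicity of derivatives. It therefore also covers losses that are convex in the logarithm of the price. Letting $\Lambda\to\infty$ gives the following.

**Corollary 1.** *No loss that is convex in the price and ignores propensities has a positive guarantee over all positive historical densities. This includes the loss of Ye et al. (2018), with any fixed parameters.*

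For sales records alone, the obstruction is a lack of information.

**Theorem 5.** *Let $\ell\ge1$. Every deterministic rule that maps the distribution of sale prices to a price has guarantee at most $(1+\ln2\ell)/(2\ell)$. Hence Theorem 2 is asymptotically optimal.*

*Proof.* Take two valuation distributions supported on $[0,1]$. On that interval, let the first have $\bar F=1$ and $w=\Lambda^{1-p}$, and let the second have $\bar F=\Lambda^{-2p}$ and $w=\Lambda^p$. In both cases the sale prices have density proportional to $\Lambda^{-p}\hat\phi(p)$ on $[0,1]$, so the rule charges the same price $\pi$.

Let $\pi_0=(1+\ln2\ell)/(2\ell)$. If $\pi\le\pi_0$, the first ratio is at most $\pi_0$. Otherwise the second ratio is at most $2e\ell\pi_0e^{-2\ell\pi_0}=\pi_0$. ∎

### 8.2. Unknown propensities

**Theorem 6.** *Under Assumption 3, for every finite ladder, every convex loss with $k$ outputs has guarantee at most $H^{-1/2^k}$.*

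In the proof, an adversary places weight on ladder prices a few at a time. Each halving of the set of candidate optimal prices raises the rank of the subgradients at the minimizer, and this rank cannot exceed $k$.

For $k=1$ and $k=2$, Theorems 3 and 6 identify the best guarantees as $\Theta(H^{-1/2})$ and $\Theta(H^{-1/4})$ on ladders that contain the test prices. In general they determine the number of outputs within a factor of two.

**Corollary 2.** *Let $H=2^{2^D}$ with $D\ge2$, and let $\mathcal P=\{1,2,4,\dots,H\}$. The fewest outputs with which a convex loss can guarantee $1/4$ is between $D-1$ and $2(D-1)$. Any fixed positive guarantee requires $\log_2\log_2H-O(1)$ outputs.*

The ladder itself is not the cause. If $\phi$ is known, the expectation of $(u-YP/\phi(P))^2$ is minimized at $u=\sum_{p\in\mathcal P}\mathcal R(p)$, which lies between $p^*/(2e)$ and $2\mathbb E V$. Log-concavity implies $\bar F(\mathbb EV)\ge1/e$ (Barlow and Marshall 1964). By (3), the price $u/2$ then guarantees $1/(4e)$ with a single output.

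## 9. Conclusion

Convex pricing losses depend on the historical policy in a way that the pricing problem does not. A propensity error of $\Lambda$ costs them a factor of $\ln\Lambda/\ln\ln\Lambda$, and the margin hinge loss loses no more than this. Without propensities, a constant guarantee takes $\Theta(\log\log H)$ outputs.

Three questions remain open. The first is the factor of two in Corollary 2. The second is whether Theorem 6, which we prove for finite ladders and unrestricted policies, has a version for densities or for bounded error. The third is the finite-sample cost of the new losses, which may be substantial for the weights $P^{K-1}$ and for extreme quantiles.

## References

Allouah A, Bahamou A, Besbes O (2023) Optimal pricing with a single point. *Management Science* 69(10):5866–5882.

Barlow RE, Marshall AW (1964) Bounds for distributions with monotone hazard rate, I. *Annals of Mathematical Statistics* 35(3).

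Bian Z, Wang L, Qi Z (2024) A tale of two cities: Pessimism and opportunism in offline dynamic pricing. arXiv:2411.08126.

Biggs M (2022) Convex surrogate loss functions for contextual pricing with transaction data. arXiv:2202.10944. Journal version: *Management Science* (2026), doi:10.1287/mnsc.2023.00122.

Biggs M, Gao R, Sun W (2021) Loss functions for discrete contextual pricing with observational data. arXiv:2111.09933.

Chen N, Cire A, Hu M, Lagzi S (2021) Model-free assortment pricing with transaction data. arXiv:2101.02251.

Diakonikolas I, Gouleakis T, Tzamos C (2019) Distribution-independent PAC learning of halfspaces with Massart noise. *NeurIPS*.

Kallus N, Zhou A (2021) Minimax-optimal policy learning under unobserved confounding. *Management Science* 67(5).

Long PM, Servedio RA (2010) Random classification noise defeats all convex potential boosters. *Machine Learning* 78(3).

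Manski CF (1975) Maximum score estimation of the stochastic utility model of choice. *Journal of Econometrics* 3(3).

Mohri M, Muñoz Medina A (2014) Learning theory and algorithms for revenue optimization in second-price auctions with reserve. *ICML*.

Ramaswamy HG, Agarwal S (2016) Convex calibration dimension for multiclass loss matrices. *Journal of Machine Learning Research* 17.

Ramaswamy HG, Tewari A, Agarwal S (2018) Consistent algorithms for multiclass classification with an abstain option. *Electronic Journal of Statistics* 12(1).

Rockafellar RT (1970) *Convex Analysis*. Princeton University Press.

Tan Z (2006) A distributional approach for causal inference using propensity scores. *Journal of the American Statistical Association* 101(476).

Tang ZG, Tao Y, Wang S (2026) Pricing with an informed buyer. arXiv:2602.18038.

Xu M, Yin X, Zhang Y, Han Y, Shen H, Chen C (2026) Doubly robust distributionally robust offline contextual pricing. arXiv:2610.30957.

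Ye P, et al. (2018) Customized regression model for Airbnb dynamic pricing. *KDD*.

## Appendix A. Proofs

### Proof of Proposition 1

Let $\bar F(p)=e^{-p}$, so that the ratio of $\pi$ is $e\pi e^{-\pi}$. This ratio is at most $2e\ell^2/\Lambda$ for $\pi\le\pi_-=2/\Lambda$, and also for $\pi\ge\pi_+=\ln(\Lambda/(2\ell))\ge1$. The derivatives of the expected hinge and quantile losses are proportional to

$$\int_0^\pi w-c\int_0^\infty we^{-p}\qquad\text{and}\qquad\tau\int_0^\pi we^{-p}-(1-\tau)\int_\pi^\infty we^{-p}.$$

For $c\ge1/2$ or $\tau\le1/2$, take $w=1$ below $\pi_+$ and $w=\Lambda$ above it. At $\pi_+$ the respective derivatives are at most $\pi_+-\ell<0$ and $\frac12-\ell<0$. So the minimizer exceeds $\pi_+$.

For $c<1/2$ or $\tau>1/2$, take $w=\Lambda$ below $\pi_-$ and $w=1$ above it. At $\pi_-$ the respective derivatives are at least $2-\frac32>0$ and $\frac12e^{-\pi_-}>0$. So the minimizer is below $\pi_-$. ∎

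### Proof of Lemma 2

Let $\sigma$ be the path of the binary search, continued arbitrarily at ties. At its level-$j$ node, let $\gamma_j$ be the gate, $\phi_j>0$ the probability of the test price, and $\eta_j=\max\{\bar F,F\}$ at that price. Put $\xi_j=\sigma_jx_j$, so that $\gamma_1=1$ and $\gamma_{j+1}=\gamma_j-z_j+\xi_j$.

Relax the problem by dropping the box constraint, the off-path constraints and the nonnegative off-path loss terms. What remains is to minimize

$$\|u\|^2+\sum_j\phi_j\Big[\eta_j\big((\gamma_j-\xi_j)^+\big)^2+(1-\eta_j)\big((\gamma_j+\xi_j)^+\big)^2\Big]$$

subject to $z_j\ge\gamma_j$ for $1<j<D$. By strong convexity it has a unique solution.

The optimal cost of the levels after $j$ is a nonnegative function of $\gamma_{j+1}$, positively homogeneous of degree two. It vanishes when $\gamma_{j+1}\le0$, since all later variables can then be zero. It therefore equals $\kappa(\gamma_{j+1}^+)^2$ for some $\kappa\ge0$. Given $\gamma_j=\gamma>0$, the pair $(\xi_j,z_j)$ thus minimizes

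$$\xi^2+z^2+\phi_j\Big[\eta_j\big((\gamma-\xi)^+\big)^2+(1-\eta_j)\big((\gamma+\xi)^+\big)^2\Big]+\kappa\big((\gamma-z+\xi)^+\big)^2$$

over $z\ge\gamma$. At level 1 we have $z=\gamma$ by definition, and at level $D$ the terms involving $z$ are absent.

Suppose $\eta_j>1/2$. The derivative in $\xi$ is negative for $\xi\le0$ and positive for $\xi\ge\gamma$, so $0<\xi_j<\gamma_j$. If $j<D$ and $\gamma_{j+1}\le0$, then $z_j>\gamma_j$ while the derivative in $z$ is $2z_j>0$, which is impossible. Hence $0<\gamma_{j+1}\le\xi_j$ and $z_j<2\gamma_j$.

Suppose $\eta_j=1/2$. Then $(\xi,z)=(0,\gamma)$ minimizes each of the four terms. All later gates and variables are zero.

By induction the signs are as claimed, $\|u\|_\infty\le2$, and $0\le\xi_j\le\gamma_j\le\xi_i$ whenever $i<j$. An off-path node $s$ at level $j$ therefore has

$$\gamma_s=\gamma_j-2\sum_{i<j:\ s_i\ne\sigma_i}\xi_i\le-\gamma_j\le-|x_j|.$$

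Its loss term vanishes and its constraint holds. So the solution of the relaxation solves the original problem, whose solution is also unique. ∎

### Proof of Theorem 4

Theorem 1 gives one direction. For the other, fix $\epsilon\in(0,1/10)$ and set

$$x=\ln\ell+2,\qquad K=\frac{(1-2\epsilon)\ell}{x},\qquad C=\frac{xK}{\epsilon},\qquad E=\Lambda^{1-\epsilon},\qquad\theta=\Lambda^{-\epsilon}.$$

Suppose a convex loss has guarantee greater than $1/((1-\epsilon)K)$. We derive a contradiction for all sufficiently large $\Lambda$, which proves the theorem because $\epsilon$ is arbitrary.

**Step 1: Four distributions.** Fix $\pi>0$, and let $t=K\pi$ and $T=(1+\epsilon)t$. Consider the log-concave survival functions

$$\bar F_1=\mathbb 1\{p\le T\},\qquad \bar F_2=(1-\epsilon p/t)\,\mathbb 1\{p\le t\},$$

$$\bar F_3=\mathbb 1\{p\le\pi/2\},\qquad\bar F_4=e^{-xp/\pi}\,\mathbb 1\{p\le T\}.$$

Under $\bar F_1$ and $\bar F_2$, every price up to $\pi$ has ratio at most $1/((1-\epsilon)K)$. All minimizers therefore exceed $\pi$, and the right derivative of the expected loss at $\pi$ is negative for every $w$.

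Under $\bar F_3$ and $\bar F_4$, every price from $\pi$ upward has ratio at most $exe^{-x}\le1/K$. That derivative is therefore positive for every $w$.

Let $a(p)$ and $b(p)$ be $\hat\phi(p)$ times the right derivatives at $\pi$ of $L(\cdot,1,p)$ and $L(\cdot,0,p)$. By convexity they lie between integrable difference quotients, so we may differentiate under the integral. The derivative under $\bar F_i$ is then a positive multiple of $\int wd_i$, where $d_i=\bar F_ia+F_ib$. Define

$$\omega(p)=\min\{1,xp/\pi\},\qquad N=\int_0^T|a|+\int_0^\infty\omega|b|,\qquad\delta=N/\Lambda .$$

We have $F_i\le\omega\le2F_4$ for each $i$, so $\int|d_i|\le N<\infty$. The derivatives are nonzero, so $N>0$.

Now take $w=\Lambda$ where $d_i$ has the wrong sign, and $w=1$ elsewhere. Writing $d^\pm$ for positive and negative parts, we obtain

$$\int d_1^+\le\delta,\qquad\int d_2^+\le\delta,\qquad\int d_3^-\le\delta,\qquad\int d_4^-\le\delta. \tag{5}$$

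**Step 2: Bounds at one price.** Reading off $d_1$, $d_2$ and $d_3$ in (5),

$$\int_0^Ta^+\le\delta,\qquad\int_t^\infty b^+\le\delta,\qquad\int_0^{\pi/2}a^-\le\delta. \tag{6}$$

On $[0,t]$ we have $\omega\le CF_2$. On $[0,T]$ we have $\bar F_4\ge e^{-(1+\epsilon)Kx}\ge1/E$. Solving the definitions of $d_2$ and $d_4$ for $a$ or $b$ gives

$$\omega b^+\le C(d_2^++a^-)\quad\text{on }[0,t], \tag{7}$$

$$a^-\le E(d_4^-+\omega b^+)\quad\text{on }[0,T],\qquad\omega b^-\le2(d_4^-+\bar F_4a^+)\quad\text{everywhere}. \tag{8}$$

Let $A=\int_0^ta^-$ and $B=\int_0^t\omega b^+$. Integrating (7) and (8), and using (5) and (6),

$$B\le C(A+\delta),\qquad A\le E(B+\delta),\qquad\int_t^Ta^-\le2\theta N,\qquad\int_0^\infty\omega b^-\le4\delta. \tag{9}$$

Here we used $E\delta=\theta N$. Adding up the parts of $N$ gives $N\le A+B+8\theta N$. For large $\Lambda$ we have $C\ge1$ and $(C+8)\theta\le1/2$. Substituting the first or the second bound of (9) then yields

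$$N\le4CA\qquad\text{and}\qquad N\le4EB. \tag{10}$$

In particular, $A>0$.

**Step 3: $A$ grows slowly.** We now display the dependence on $\pi$. Convexity makes $a_\pi(p)$ and $b_\pi(p)$ nondecreasing in $\pi$. By (9) and (10),

$$A((1+\epsilon)\pi)\le\int_0^{(1+\epsilon)K\pi}a_\pi^-\le(1+8C\theta)\,A(\pi). \tag{11}$$

**Step 4: $A$ grows quickly.** Let $n$ be the least integer with $s=(1+\epsilon)^n\ge2K$, so that $s\le4K$. We have $\omega_1\le s\,\omega_s$ and $b_1^+\le b_s^+$. Applying (5), (6) and (7) at the price $s$,

$$B(1)\le s\int_0^{s/2}\omega_sb_s^+\le\frac{2sC\,N(s)}{\Lambda}.$$

Combining this with (10) and (11),

$$A(1)\le N(1)\le4EB(1)\le32sC^2\theta\,A(s)\le128KC^2\theta\,(1+8C\theta)^n\,A(1).$$

For fixed $\epsilon$, the quantities $K$, $C$ and $n$ are $O(\ell)$, while $\theta=e^{-\epsilon\ell}$. The coefficient on the right tends to zero, contradicting $A(1)>0$. ∎

### Proof of Theorem 6

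Fix $\epsilon\in(0,1/2)$, and let $v_t=H^{t/2^k}$ for $t=0,\dots,2^k$. Form a finite grid from $0$, the ladder prices, and the points $v_t$ and $(1+\epsilon)v_t$.

Define $h_t(p)=\epsilon(p/H)^2$ at grid points $p\le v_t$, and $h_t(p)=e^{\beta p}$ at grid points $p>v_t$. Interpolate linearly and extend the last piece. For large $\beta$, every $h=h_t$ has the following properties.

- Its slopes are positive and strictly increasing.
- Its slopes are below $1/H$ to the left of $v_t$ and above $1$ to the right.
- It satisfies $h(v_t)<2\epsilon$ and $(1+\epsilon)e^{2\epsilon-h((1+\epsilon)v_t)}<1/H$.

These are finitely many strict inequalities. They persist when the values at the ladder prices move independently by less than some $\delta>0$.

For any such perturbed $h$, the function $\bar F=e^{-h}$ is log-concave, with $p^*=v_t$ and $\mathcal R(p^*)\ge e^{-2\epsilon}v_t$. Every price from $(1+\epsilon)v_t$ upward has ratio below $1/H$.

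Let $I^t_p=\{e^{-z}:|z-h_t(p)|<\delta\}\subset(0,1)$. This interval depends on $t$ only through whether $p\le v_t$. Apply Lemma 3 of Appendix B with $f_{p,y}=L(\cdot,y,p)$. After normalization, weights of type $t$ are the joint law of $(P,Y)$ under one of the distributions just described and a positive historical policy. So there are instances of types $s<t$ with a common minimizer $u$.

If $\psi(u)\ge(1+\epsilon)v_s$, the first instance has ratio below $1/H$. Otherwise the second has ratio at most $(1+\epsilon)e^{2\epsilon}H^{-1/2^k}$. Let $\epsilon\to0$. ∎

## Appendix B. Auxiliary proofs

Let $\mathcal P$ be finite, and let $U\subset\mathbb R^k$ be nonempty, compact and convex. Let $f_{p,y}:\mathbb R^k\to\mathbb R$ be convex for $p\in\mathcal P$ and $y\in\{0,1\}$.

For each $p$ and each *type* $t\in\{0,\dots,2^k\}$, let $I_p^t\subset(0,1)$ be a nonempty open interval that changes at most once as $t$ increases. Positive weights $\alpha$ on $S\times\{0,1\}$, where $S\subset\mathcal P$, *have type $t$* if

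$$\frac{\alpha_{p,1}}{\alpha_{p,0}+\alpha_{p,1}}\in I^t_p\qquad\text{for all }p\in S.$$

This is an open condition. Write $\alpha\cdot f=\sum_i\alpha_if_i$.

**Lemma 3.** *There are types $s\ne t$, and weights $\alpha^s,\alpha^t$ of these types on all of $\mathcal P$, such that $\alpha^s\cdot f$ and $\alpha^t\cdot f$ have a common minimizer over $U$.*

*Proof.* A *certificate* for $(\alpha,u)$ is a family of subgradients $g_i\in\partial f_i(u)$ such that $\langle\sum_i\alpha_ig_i,v-u\rangle\ge0$ for all $v\in U$. Its *rank* is the dimension of its span.

We use two standard facts (Rockafellar 1970, Theorems 23.8, 27.4, 24.4 and 24.7). A point $u\in U$ minimizes $\alpha\cdot f$ over $U$ exactly when a certificate exists. Subgradients are bounded on $U$, and limits of subgradients are subgradients at the limit point. Note also that rank cannot increase in a limit.

A set $S$ cuts an interval $J$ of types into $\nu$ *classes*, the maximal subintervals on which $I^t_p$ is constant for all $p\in S$. Adding a price to $S$ raises $\nu$ by at most one. Call $(J,S,u,r)$, with $r$ a nonnegative integer, a *state* if:

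- (a) for every $t\in J$ there are weights $\alpha^t$ of type $t$ on $S$ such that $u$ minimizes $\alpha^t\cdot f$ over $U$, and every certificate for $(\alpha^t,u)$ has rank at least $r$;
- (b) $|J|>(\nu+1)2^{k-r-1}$.

All types together, with $S=\emptyset$, $r=0$ and any $u$, form a state. Every state has $r\le k$, and hence $|J|\ge2$. Fix a state with the largest $r$. Below, the index $i$ ranges over $S\times\{0,1\}$.

**Step 1: The remaining freedom.** Let

$$M=\{v\in U:f_i(v)\le f_i(u)\text{ for all }i\}.$$

Since $u$ minimizes a positive combination of the $f_i$, each $f_i$ is constant on $M$. Suppose $u_0\in M$, and let $(g_i)$ be a certificate for $(\alpha^t,u_0)$ with span $W$. We claim:

- (i) $W\perp M-M$ and $\dim W\ge r$.
- (ii) If a convex function $f'$ has a subgradient at $u_0$ that lies in $W$, then $u_0$ minimizes $f'+\lambda\cdot f$ over $U$ for some $\lambda\ge0$ on $S\times\{0,1\}$.

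For (i), take $v\in M$. The numbers $\langle g_i,v-u_0\rangle$ are nonpositive and have a nonnegative weighted sum, so they all vanish. The family is then also a certificate at $u$, and (a) applies.

For (ii), write the subgradient as $\sum_i\mu_ig_i$ and take $\lambda=\kappa\alpha^t-\mu$ with $\kappa$ large. Then $f'+\lambda\cdot f$ has the subgradient $\kappa\sum_i\alpha^t_ig_i$ at $u_0$.

**Step 2: When the lemma follows.** For $p\notin S$, let $Z_p$ be the set of points that minimize both $f_{p,0}$ and $f_{p,1}$ over $M$. Call $p$ *absorbed* if $Z_p\neq\emptyset$ and, for each $y$, there is $\lambda^{p,y}\ge0$ such that every point of $Z_p$ minimizes $f_{p,y}+\lambda^{p,y}\cdot f$ over $U$.

Suppose that every $p\notin S$ is absorbed and that some $v\in M$ lies in every $Z_p$. For $t\in J$, choose weights $c$ of type $t$ on $\mathcal P\setminus S$. Then $v$ minimizes

$$\alpha^t\cdot f+\epsilon\sum_{p\notin S,\,y}c_{p,y}\big(f_{p,y}+\lambda^{p,y}\cdot f\big).$$

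For small $\epsilon>0$, the weights in this sum have type $t$ on all of $\mathcal P$. Since $|J|\ge2$, the lemma follows.

We show that every other possibility leads to a contradiction. If some $p$ is not absorbed, let $T=\{p\}$. Otherwise let $T$ be a minimal set of prices with $\bigcap_{p\in T}Z_p=\emptyset$. In this second case $|T|\ge2$, and for each $q\in T$ we pick $v_q\in\bigcap_{p\in T\setminus\{q\}}Z_p$. In both cases put $m=|T|$ and $d=\lceil\log_2(m+1)\rceil$.

**Step 3: Adding the prices in $T$.** Let $J'$ be the largest class of $J$ under $S\cup T$. Since $\nu+m\le(\nu+1)(m+1)/2$, condition (b) gives

$$|J'|>\frac{2^{k-r}}{m+1}\ge2^{k-r-d}. \tag{12}$$

Fix $t\in J'$ and write $\alpha=\alpha^t$. For $p\in T$, pick $\eta_p\in I_p^t$ and set $f_p=\eta_pf_{p,1}+(1-\eta_p)f_{p,0}$. Let $\chi(z)=z$ if $m=1$, and $\chi(z)=(z^+)^2$ otherwise. Let $u_n$ minimize over $U$ the function

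$$\alpha\cdot f(v)+\sum_i\big((f_i(v)-f_i(u))^+\big)^2+\frac1n\sum_{p\in T}\chi\Big(f_p(v)-\min_Mf_p\Big).$$

The sum of the first two terms is minimized exactly on $M$. Along a subsequence, therefore, $u_n\to u_0\in M$. By the chain rule, $u_n$ also minimizes over $U$ the weighted sum

$$\alpha^n\cdot f+\frac1n\sum_{p\in T}c_p^nf_p, \tag{13}$$

where

$$\alpha_i^n=\alpha_i+2\big(f_i(u_n)-f_i(u)\big)^+\to\alpha_i,\qquad c^n_p=\chi'\Big(f_p(u_n)-\min_Mf_p\Big)\to c_p .$$

For $v\in M$ we have $f_i(v)=f_i(u)$, so the definition of $\alpha^n$ and the optimality of $u$ give

$$\alpha^n\cdot f(v)\le\alpha^n\cdot f(u_n). \tag{14}$$

Comparing $u_n$ with $v$ in (13) and passing to the limit shows that $u_0$ minimizes $\sum_pc_pf_p$ over $M$.

Every $c_p$ is positive. For $m=1$ we have $c_p=1$. For $m\ge2$, the minimizers of $f_p$ over $M$ are exactly $Z_p$, so $c_p=2(f_p(u_0)-\min_Mf_p)$ vanishes exactly when $u_0\in Z_p$. If some $c_q=0$, comparing $u_0$ with $v_q$ gives $\sum_pc_p^2\le0$. Then $u_0$ lies in every $Z_p$, contrary to the choice of $T$. Thus, for $m\ge2$, the point $u_0$ lies in none of the sets $Z_p$ with $p\in T$.

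For large $n$, the weights in (13) therefore have every type in $J'$. If all their certificates at $u_n$ had rank at least $r+d$, then by (12) the tuple $(J',S\cup T,u_n,r+d)$ would be a state. By the maximality of $r$, some certificate has smaller rank.

Passing to a further subsequence, these certificates converge to subgradients $g_i$ and $g_{p,y}$ at $u_0$. Their span $\mathcal E$ satisfies

$$\dim\mathcal E<r+d. \tag{15}$$

The vectors $g_i$ form a certificate for $(\alpha,u_0)$. Let $W$ be their span.

**Step 4: The case $m=1$.** Here $d=1$, so (i) and (15) give $\mathcal E=W$. By (ii), for each $y$ the point $u_0$ minimizes $f_{p,y}+\lambda^{p,y}\cdot f$ over $U$ for some $\lambda^{p,y}\ge0$. Since the $f_i$ are constant on $M$, we have $u_0\in Z_p$, and every point of $Z_p$ is such a minimizer. So $p$ is absorbed, a contradiction.

**Step 5: The case $m\ge2$.** Let $g_p=\eta_pg_{p,1}+(1-\eta_p)g_{p,0}$, and define

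$$X_{pq}=c_p\langle g_p,v_q-u_0\rangle\qquad(p,q\in T).$$

For $p\ne q$ we have $X_{pq}\le c_p(f_p(v_q)-f_p(u_0))<0$.

Each column of $X$ has a nonnegative sum. To see this, evaluate the certificate inequality at $u_n$ with $v=v_q$. The terms from $S$ have a nonpositive total by (14), so the terms from $T$ have a nonnegative total. Multiply by $n$ and take the limit.

Deleting one row and the matching column therefore leaves a strictly diagonally dominant matrix. Hence $X$ has rank at least $m-1$. Since $W\perp M-M$,

$$\dim\mathcal E\ge\dim W+m-1\ge r+m-1.$$

For $m\ge3$ we have $d\le m-1$, and this contradicts (15).

**Step 6: The remaining case $m=2$.** Let $T=\{p,q\}$. Now $d=2$, so $\dim W=r$ and $\dim\mathcal E=r+1$. We show that the rank can be raised without discarding any type.

The functionals $\zeta_p=\langle\cdot,v_p-u_0\rangle$ and $\zeta_q=\langle\cdot,v_q-u_0\rangle$ vanish on $W$. Step 5 gives $\zeta_p(g_q)<0<\zeta_q(g_q)$. On $\mathcal E$, they are therefore negative multiples of each other, with kernel $W$.

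Every strictly positive combination of $g_{p,0}$ and $g_{p,1}$ has $\zeta_q<0$, because $v_q\in Z_p$ and $u_0\notin Z_p$. Likewise, every strictly positive combination of $g_{q,0}$ and $g_{q,1}$ has $\zeta_p<0$, and hence $\zeta_q>0$.

So for every type $t'\in J$, scaling the two prices against each other gives weights $c'$ of type $t'$ on $T$ whose combination of these subgradients lies in $W$. By (ii), $u_0$ minimizes $c'\cdot f+\lambda\cdot f$ over $U$ for some $\lambda\ge0$. Since $u_0\in M$, it is also a minimizer for the weights $(\alpha^{t'}+\epsilon\lambda,\ \epsilon c')$ on $S\cup T$. These have type $t'$ for small $\epsilon>0$.

For small $\epsilon$, every certificate for these weights at $u_0$ has rank at least $r+1$. Otherwise, take a limit of certificates of rank at most $r$ as $\epsilon\to0$. Its part on $S$ is a certificate for $(\alpha^{t'},u_0)$. By (i), that part spans the whole limit family and is orthogonal to $M-M$. Then $f_{p,0}$ and $f_{p,1}$ both have subgradients at $u_0$ orthogonal to $M-M$. This puts $u_0$ in $Z_p$, which is false.

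Finally, $S\cup T$ cuts $J$ into at most $\nu+2$ classes, and

$$(\nu+3)2^{k-r-2}\le(\nu+1)2^{k-r-1}<|J|.$$

So $(J,S\cup T,u_0,r+1)$ is a state, contradicting the maximality of $r$. ∎
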